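# Limits of sampled hybrid equilibrium constraints without relatively complete recourse

Claude

*Autonomous unpublished manuscript*

*MSC:* 90C15, 90C31, 90C33

*Keywords:* Hybrid equilibrium constraints; Bilevel stochastic program; Sample average approximation; Induced constraints; Limit distribution

**Abstract.** This paper considers an optimistic bilevel program whose follower solves a two-stage stochastic linear program. The follower's optimality conditions give a stochastic mathematical program with hybrid equilibrium constraints (SMPHEC). Examples show that the bilevel program, the SMPHEC and the limit of its sample average approximations need not agree. We study this limit for every compactly supported distribution, assuming continuous data, a compact set of leader's decisions, deterministic constraint matrices, and nonempty bounded feasible sets for the follower. Relatively complete recourse, Slater's condition and uniqueness are not assumed.

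Let $N$ be the sample size and $\rho_N\to\infty$ the penalty parameter. Suppose that the leader chooses from a polytope and acts only on the right-hand sides and, affinely, on the first-stage costs. Then we find the limit distribution of the optimal values whenever $\rho_N/N$ converges in $[0,\infty]$, including the unpenalized case. For arbitrary continuous costs, $\rho_N=o(N/\log\log N)$ gives almost sure convergence to the bilevel optimum, even when the SMPHEC has a different value. In contrast, if one constraint may have a random normal from an infinite closed set of unit vectors, there are problems for which no sampling method is consistent for all distributions.

## 1. Introduction

A mathematical program with equilibrium constraints often arises when the follower's problem in a bilevel program is replaced by its optimality conditions [2]. Under uncertainty, the follower may decide before the random event ("here-and-now") or after it ("wait-and-see"); see [3]. Liu, Zhang and Lin [1] observed that a follower who makes both kinds of decisions leads to a new model, the stochastic mathematical program with hybrid equilibrium constraints (SMPHEC). They derived it from an example with finitely many scenarios, and they analyzed a penalized sample average approximation (SAA) for strongly monotone wait-and-see constraints. That hypothesis excludes linear programming followers, including the ones in their example.

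In this paper, the follower solves

$$
\begin{aligned}
\min_{y,z(\cdot)}\quad & c(x)^Ty+\mathbb E[q(x,\xi)^Tz(\xi)]\\
\text{s.t.}\quad & Ty+Wz(\xi)\ge h(x,\xi),\quad y\ge0,\quad z(\xi)\ge0,\quad\text{a.e. }\xi\in\Xi,
\end{aligned}\tag{1.1}
$$

where $T\in\mathbb R^{r\times m}$, $W\in\mathbb R^{r\times s}$, and $\xi$ has distribution $P$ with support $\Xi\subset\mathbb R^d$. First-stage constraints are included as rows on which $W$ vanishes. The leader's problem is

$$
v^*:=\inf\{\mathbb E[f(x,y,z(\xi),\xi)]:\ x\in X,\ (y,z(\cdot))\text{ solves (1.1)}\}.\tag{1.2}
$$

The associated SMPHEC replaces the last condition by

$$
\begin{aligned}
&0\le y\perp c(x)-T^T\mathbb E[\pi(\xi)]\ge0,\\
&0\le z(\xi)\perp q(x,\xi)-W^T\pi(\xi)\ge0,\\
&0\le\pi(\xi)\perp Ty+Wz(\xi)-h(x,\xi)\ge0,\quad\text{a.e. }\xi\in\Xi.
\end{aligned}\tag{1.3}
$$

We ask what the sampled versions of this SMPHEC compute in the limit. Two assumptions are used.

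**Assumption A.** The sets $X\subset\mathbb R^n$ and $\Xi$ are nonempty and compact, and $c,q,h,f$ are continuous. Problem (1.1) is feasible for each $x\in X$. The only $(y,z)\ge0$ with $Ty+Wz\ge0$ is zero.

**Assumption B.** The set $X$ is a polytope, $c(x)=c^0+Cx$, and $q$ does not depend on $x$.

The last condition in Assumption A bounds $y$ and $z$, but not $\pi$. We allow first-stage decisions that leave no feasible recourse, and we impose no Slater, uniqueness or growth condition.

Let $v_N$ be the optimal value of the SAA with $N$ samples, in which the here-and-now constraint is penalized with parameter $\rho_N\to\infty$ as in (4.1). The choice $\rho_N=\infty$ gives the ordinary SAA. Our results are as follows.

1. Under Assumptions A and B, if $\rho_N/N\to\kappa\in[0,\infty]$, then $v_N$ converges in distribution to
$$
V_\kappa:=\inf_{x\in X,\ y\in S(x)}\Big\{F(x,y)+\kappa\,\mathrm{dist}^2\big(-Z(x),\ \mathcal N_{S(x)}(y)+C\,\mathcal T_X(x)\big)\Big\}\tag{1.4}
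$$
(Theorem 5.1). Here $S(x)$ is the follower's first-stage solution set, $F$ is the leader's expected cost, $Z$ is an explicit Gaussian family, $\mathcal N$ and $\mathcal T$ are normal and tangent cones, and $\infty\cdot0=0$.

2. Under Assumption A alone, $v_N\to v^*$ almost surely if $\rho_N=o(N/\log\log N)$. Under both assumptions, the ordinary SAA has this property for all $c^0$ outside countably many hyperplanes (Theorem 5.2).

3. Suppose that one further constraint has a random normal in a closed set $\mathcal A$ of unit vectors. All such problems admit a sampling method that is consistent for every distribution if and only if $\mathcal A$ is finite (Theorem 5.3).

Rockafellar and Wets [4] showed that singular multipliers may be needed when recourse is not relatively complete. Dempe and Dutta [5] studied how missing multipliers separate a deterministic bilevel program from its complementarity reformulation. For single-level problems, [6] proves that sampled solutions approach the true solution set, and [7,8] estimate their feasibility without relatively complete recourse. A leader also needs to know *which part* of the solution set is approached. This question does not arise in [9,10], where the follower moves after the observation.

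The closest result is due to Shapiro and Homem-de-Mello [11]. For piecewise linear convex problems with finitely many scenarios, the sampled solution set is eventually a face of the true one. Lemma 5.2 below is an approximate version for general distributions. Gaussian limits of single-level optimal values go back to [12], and [13] gives limit laws for solutions of linear programs of fixed size.

Relaxing the follower's optimality to stabilize a bilevel program is a classical idea [14]. The usual argument needs a tolerance larger than the approximation error. Without relatively complete recourse, that error can decay arbitrarily slowly. Our results show that, with deterministic matrices, it affects neither the admissible penalty parameters nor the limit.

The reason is a Lipschitz estimate whose constant depends only on $T$ and $W$ (Theorem 4.1). It concerns uniform perturbations of the right-hand side and, unlike the estimates in [15], needs neither complete recourse nor strong convexity. Its proof adapts the exchange argument of Cook, Gerards, Schrijver and Tardos [16]. Bounds independent of the number of scenarios are known for test sets and proximity in stochastic integer programming [17,18].

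Section 2 gives two examples, and Section 3 collects preliminary facts. Section 4 presents the approximation and the structure of the follower's solutions. Section 5 proves the limit theorems, and Section 6 applies them to the examples.

## 2. Picnic-vendor decision problem with limited Sunday supply

After division by the price and the addition of bounds that do not change the solutions, the vendors' problem in [1] satisfies Assumptions A and B, provided that the demands are continuous and nonnegative and $\Xi$ is compact. We consider a variant of it.

A vendor must meet a demand $\xi$. He buys $y\le8$ units from a company on Saturday at the price $x$. On Sunday he can buy $z(\xi)\le2$ further units elsewhere at the price 2. Thus he solves

$$
\min\ xy+2\mathbb E[z(\xi)]\quad\text{s.t.}\quad y+z(\xi)\ge\xi,\quad0\le z(\xi)\le2,\quad0\le y\le8.
$$

The company minimizes $f=-xy$. The optimal recourse is $z(\xi)=(\xi-y)_+$, so for nonatomic $P$ the vendor's expected cost has derivative $x-2P(\xi>y)$.

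**Example 2.1.** Let $X=[1/2,3/2]$ and let $\xi$ be uniform on $[0,8]$. Feasibility requires $y\ge6$, and the vendor chooses $y=6$ at every price. Hence $v^*=-9$, attained at $x=3/2$.

In (1.3), let $\pi_1,\pi_2,\pi_3$ belong to the demand constraint, to $z\le2$ and to $y\le8$. Since $z(\xi)<2$ almost surely, $\pi_2=0$ and $\pi_1=2\cdot\mathbf 1_{\{\xi>y\}}$ almost surely. Since $y>0$, the here-and-now constraint gives

$$x+\mathbb E[\pi_3]=2P(\xi>y)\le1/2.$$

The SMPHEC is therefore feasible only at $(x,y)=(1/2,6)$, which is the company's worst price. Its value is $-3$.

**Example 2.2.** Let $X=[1,3/2]$ and let $\xi$ be uniform on $[0,1]\cup[2,3]$. The vendor's solution set is $[1,2]$ for $x=1$ and $\{1\}$ for $x>1$. Both (1.2) and the SMPHEC have the value $-2$, attained at $(x,y)=(1,2)$. We will see that the ordinary SAA misses this value with probability tending to $1/2$.

## 3. Preliminaries

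We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball, $\mathbb H$ for the Hausdorff distance, and $\Pi_L$ for the orthogonal projection onto a subspace $L$. The Prokhorov metric, which metrizes weak convergence of probability measures on $\Xi$, is denoted by $d_P$. We abbreviate "with probability one" to "w.p.1".

**Lemma 3.1** ([19]). *For each matrix $A$ there is a constant $H$ such that*
$$\mathrm{dist}(w,\{w':Aw'\le b\})\le H\|(Aw-b)_+\|$$
*for all $w$ and all $b$ for which the set is nonempty.*

**Lemma 3.2** ([16,20]). *For each matrix $A$ there is a constant $\gamma$, independent of $q$, such that the solution sets of $\min\{q^Tw:Aw=b,\ w\ge0\}$ for two right-hand sides $b,b'$ are within Hausdorff distance $\gamma\|b-b'\|$, provided that both are nonempty.*

Put $\bar W=[W,-I]$ and $\bar q=(q,0)$. With slack variables, the recourse problem is

$$
Q(x,y,\xi):=\min\{\bar q(x,\xi)^Tw:\ \bar Ww=h(x,\xi)-Ty,\ w\ge0\}.\tag{3.1}
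$$

Let $\mathcal D$ be the set of $(x,y,\xi)\in X\times\mathbb R^m_+\times\Xi$ at which (3.1) is feasible. On $\mathcal D$, let $\psi(x,y,\xi)$ be the minimum of $f(x,y,z,\xi)$ over the $z$-parts of the solutions of (3.1). Set $Q=\psi=+\infty$ outside $\mathcal D$, and let

$$K(x):=\{y:(x,y,\xi)\in\mathcal D\text{ for all }\xi\in\Xi\}.$$

**Lemma 3.3.** *Suppose that Assumption A holds. Then*

(i) *$\mathcal D$ is compact, $Q$ is continuous on $\mathcal D$, and $\psi$ is bounded and lower semicontinuous on $\mathcal D$;*

(ii) *there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that*
$$|\psi(x,y,\xi)-\psi(x',y',\xi)|\le\omega(\|x-x'\|+\|y-y'\|)$$
*whenever both points lie in $\mathcal D$ and $q(x,\xi)=q(x',\xi)$;*

(iii) *$K(x)$ is the set of feasible first-stage decisions of (1.1), and it is Hausdorff continuous in $x$.*

**Proof.** By Farkas' lemma there is a matrix $R$ such that (3.1) is feasible if and only if $RTy\ge Rh(x,\xi)$. Hence $\mathcal D$ is closed. The last condition in Assumption A bounds $(y,z)$ uniformly. By Lemma 3.1, the feasible set of (3.1) is Hausdorff continuous on $\mathcal D$. So its value is continuous and its solution mapping has a compact graph, which gives (i). Lemma 3.2 and the uniform continuity of $h$ and $f$ on compact sets give (ii).

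A closed subset of $\Xi$ with probability one equals $\Xi$, so $K(x)$ is the feasible set. As in [21],
$$K(x)=\{y\ge0:RTy\ge\max_{\xi\in\Xi}Rh(x,\xi)\},$$
with the maximum taken componentwise. This maximum is continuous in $x$, and Lemma 3.1 gives (iii). □

For a probability measure $P'$ on $\Xi$, define

$$
\varphi_{P'}(x,y):=c(x)^Ty+\int Q(x,y,\xi)\,dP',\qquad F_{P'}(x,y):=\int\psi(x,y,\xi)\,dP',
$$
$$
S_{P'}(x,\delta):=\arg\min_y\{\varphi_{P'}(x,y)+\delta^Ty\}.
$$

Under Assumption A, the last set is nonempty, convex and compact. We omit the subscript when $P'=P$, and we write $S(x)=S(x,0)$. Interchanging minimization and expectation [22, Theorem 14.60] gives

$$v^*=\inf\{F(x,y):x\in X,\ y\in S(x)\}.\tag{3.2}$$

## 4. Approximation method and the follower's solutions

Let $\xi^1,\xi^2,\ldots\in\Xi$ be independent samples from $P$, and let $\rho_N\in(0,\infty]$. The approximation problem is

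$$
\begin{aligned}
v_N:=\min\quad&\frac1N\sum_{\ell=1}^Nf(x,y,z^\ell,\xi^\ell)+\rho_N\|\delta\|^2\\
\text{s.t.}\quad&x\in X,\quad0\le y\perp c(x)+\delta-\frac1N\sum_{\ell=1}^NT^T\pi^\ell\ge0,\\
&0\le z^\ell\perp q(x,\xi^\ell)-W^T\pi^\ell\ge0,\\
&0\le\pi^\ell\perp Ty+Wz^\ell-h(x,\xi^\ell)\ge0,\quad\ell=1,\dots,N.
\end{aligned}\tag{4.1}
$$

As in [1], only the here-and-now constraint is penalized. We measure its violation by the shift $\delta$ instead of an NCP function. We do not smooth the other constraints, since they may have no interior point.

Let $P_N$ be the empirical measure, and write $F_N,S_N$ for $F_{P_N},S_{P_N}$. Linear programming duality gives

$$v_N=\min\{F_N(x,y)+\rho_N\|\delta\|^2:\ x\in X,\ y\in S_N(x,\delta)\}.\tag{4.2}$$

Under Assumption A, the solution mapping of the sampled follower has a closed graph by Lemma 3.1. Hence the minimum is attained, and $v_N$ is a lower semicontinuous function of the sample. We denote a minimizer by $(x^N,y^N,\delta^N)$. Comparison with $\delta=0$ gives $\rho_N\|\delta^N\|^2\le2\sup_{\mathcal D}|\psi|$, so

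$$\delta^N\to0\quad\text{whenever }\rho_N\to\infty.\tag{4.3}$$

We next prove the main tool, which does not need Assumption A. Fix a probability space, a vector $c$ and an integrable function $q$. For measurable $h$, let $\mathrm{LP}(h)$ be the problem of minimizing $c^Ty+\mathbb E[q^Tz]$ over $y\ge0$ and measurable $z\ge0$, with $q^Tz$ integrable and $Ty+Wz\ge h$ almost surely.

**Theorem 4.1.** *There is a constant $\Gamma$, depending only on $T$ and $W$, with the following property. Suppose that $\|h-h'\|\le\varepsilon$ almost surely and that $\mathrm{LP}(h)$ has a solution. Then, for every solution $(y',z')$ of $\mathrm{LP}(h')$, there is a solution $(\hat y,\hat z)$ of $\mathrm{LP}(h)$ with*
$$\|(\hat y,\hat z)-(y',z')\|\le\Gamma\varepsilon\quad\text{almost surely.}$$

**Proof.** Let $(y,z)$ solve $\mathrm{LP}(h)$. Put
$$p=(y,z,Ty+Wz-h),\qquad p'=(y',z',Ty'+Wz'-h'),\qquad\Delta=p'-p,$$
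and $B=[T,W,-I]$. For each outcome, consider the system

$$Bw=0,\qquad-p\le w\le p'.\tag{4.4}$$

We look for a solution $w$ close to $\Delta$ whose first block $w_y$ is not random. The constants $H_1,H_2,H_3$ below depend only on $T$ and $W$.

System (4.4) has the solution zero. The vector $\Delta$ satisfies its inequalities, and $\|B\Delta\|\le\varepsilon$. By Lemma 3.1, (4.4) almost surely has a solution within distance $H_1\varepsilon$ of $\Delta$.

By Fourier–Motzkin elimination, $u$ is the first block of a solution of (4.4) if and only if $Au\le b$. Here $A$ depends only on $B$, and $b$ is a linear function of $(p,p')$. The preceding paragraph shows that, almost surely,
$$b\ge0,\qquad A(y'-y)\le b+H_2\varepsilon\mathbf 1.$$
Since $y'-y$ is not random, both inequalities remain true when $b$ is replaced by its componentwise essential infimum $\bar b$. The system $Au\le\bar b$ is thus consistent. By Lemma 3.1, it has a solution $u$ with $\|u-(y'-y)\|\le H_3\varepsilon$.

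System (4.4) together with $w_y=u$ is now almost surely consistent, and $\Delta$ violates it by at most $(1+H_3)\varepsilon$. Let $w$ be the projection of $\Delta$ onto its solution set. This projection is measurable, and Lemma 3.1 gives $\|w-\Delta\|\le\Gamma\varepsilon$. In particular, $w$ has integrable cost.

By (4.4), $p+w$ is feasible for $\mathrm{LP}(h)$ and $p'-w$ is feasible for $\mathrm{LP}(h')$. The optimality of $p$ and $p'$ shows that the cost of $w$ is both nonnegative and nonpositive. Hence $p+w$ is optimal, and $\|p+w-p'\|=\|w-\Delta\|\le\Gamma\varepsilon$. □

A first consequence is an error bound for discretizations that move the scenarios and keep their probabilities.

**Corollary 4.1.** *Suppose that Assumption A holds, $q$ does not depend on $\xi$, $h$ is $L_h$-Lipschitz in $\xi$, and $f$ is $L_f$-Lipschitz in $(y,z,\xi)$. Let $\tau:\Xi\to\Xi$ be a Borel mapping with $\|\tau(\xi)-\xi\|\le\varepsilon$. Then replacing $\xi$ by $\tau(\xi)$ changes $v^*$ by at most $L_f(1+\Gamma L_h)\varepsilon$.*

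**Proof.** For each $x$, apply Theorem 4.1 in both directions to $h(x,\xi)$ and $h(x,\tau(\xi))$. By the interchange used in (3.2), it does not matter whether the recourse in the second problem depends on $\xi$ or only on $\tau(\xi)$. □

Although $\varphi(x,\cdot)$ is generally not polyhedral, its set of minimizers is. Let $L(x)$ be the linear space parallel to the affine hull of $S(x)$.

**Lemma 4.1.** *Suppose that Assumption A holds, and let $x\in X$. Then*

(i) *for every $\xi\in\Xi$, the function $y\mapsto c(x)^Ty+Q(x,y,\xi)$ is affine on $S(x)$. Its gradient $g(x,\xi)\in L(x)$ is continuous in $\xi$ and satisfies $\mathbb E[g(x,\xi)]=0$;*

(ii) *$S(x)=\{y:Dy\ge e(x)\}$ for some vector $e(x)$, where the matrix $D$ depends only on $T$ and $W$ and has rows of norm at most one.*

**Proof.** (i) For $y,y'\in S(x)$, the function
$$\xi\mapsto Q(x,y,\xi)+Q(x,y',\xi)-2Q\big(x,\tfrac12(y+y'),\xi\big)$$
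is continuous and nonnegative, and it has mean zero. It therefore vanishes on $\Xi$, which proves affineness. The gradient is a linear function of finitely many function values, so it is continuous in $\xi$. Its mean vanishes because $\varphi(x,\cdot)$ is constant on $S(x)$.

(ii) For each set $J$ of columns of $\bar W$, write the cone that they generate as $\{b:R_Jb\ge0\}$. Let the rows of $D$ be the coordinate vectors, the rows of all the matrices $R_JT$, and their negatives, suitably scaled.

Fix $y^0$ in the relative interior of $S(x)$. For each $\xi$, choose a dual solution $\pi(\xi)$ of (3.1) at $y^0$, and let $J(\xi)$ be the set of columns with zero reduced cost. For $y\ge0$ we have
$$Q(x,y,\xi)\ge\pi(\xi)^T(h(x,\xi)-Ty),$$
with equality if and only if $R_{J(\xi)}(h(x,\xi)-Ty)\ge0$. The difference of the two sides is affine and nonnegative on $S(x)$, and it vanishes at $y^0$. So it vanishes on $S(x)$, and
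$$S(x)\subset M:=\{y\ge0:R_{J(\xi)}Ty\le R_{J(\xi)}h(x,\xi)\text{ for all }\xi\in\Xi\}.$$
Only finitely many normals occur here, so $M$ is a polyhedron. Every $Q(x,\cdot,\xi)$ is finite and affine on $M$, and hence so is $\varphi(x,\cdot)$. Therefore $S(x)$ is a face of $M$ and is described by rows of $D$. We may take $e_i(x)=\min_{y\in S(x)}(Dy)_i$. □

In particular, $L(x)$ belongs to the finite family $\mathcal L$ of null spaces of row submatrices of $D$.

**Lemma 4.2.** *Suppose that Assumption A holds and $q$ does not depend on $x$. For each $L\in\mathcal L$ there is a countable family $\Sigma_L$ of continuous functions $\Xi\to L$, independent of $c$, such that*
$$g(x,\cdot)-\Pi_Lc(x)\in\Sigma_L\quad\text{whenever }L(x)=L.$$
*Moreover, $\{g(x,\cdot):x\in X\}$ is countable.*

**Proof.** The case $L=\{0\}$ is trivial, so let $u_1,\dots,u_l$ be an orthonormal basis of $L$. For $k\in\mathbb N$, let $U_k$ be the set of pairs $(x,y)$ such that the ball $y+k^{-1}(\mathcal B\cap L)$ lies in $K(x)$ and every $Q(x,\cdot,\xi)$ is affine on it. Let $\sigma_{x,y}(\xi)\in L$ be the gradient on this ball. For every dual solution $\pi$ of (3.1), the vector $-T^T\pi$ is a subgradient, so

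$$\sigma_{x,y}(\xi)=-\Pi_LT^T\pi.\tag{4.5}$$

We claim that $(x,y)\mapsto\sigma_{x,y}$ is locally constant on $U_k$. Fix $(x,y)\in U_k$ and $\xi\in\Xi$. Let $w^{\pm i}$ solve (3.1) at $y\pm u_i/k$. By affineness, the average $w^0$ of these $2l$ vectors solves (3.1) at $y$.

For $\alpha>0$, put $J=\{j:w^0_j>\alpha\}$. The entries of $w^{\pm i}$ outside $J$ lie in $[0,2l\alpha]$, and $\bar W(w^{-i}-w^{+i})=2Tu_i/k$. Thus
$$\mathrm{dist}(Tu_i,\mathrm{range}\,\bar W_J)\le kl\alpha\|\bar W\|\sqrt{r+s}.$$
The left-hand side has only finitely many possible values. We can therefore choose $\alpha$, independently of $(x,y,\xi)$, so that $Tu_i\in\mathrm{range}\,\bar W_J$ for all $i$.

Let $(x',y')\in U_k$ be close enough to $(x,y)$. By Lemma 3.2, problem (3.1) at $(x',y',\xi)$ has a solution within distance $\alpha$ of $w^0$, and this solution is positive on $J$. The required closeness does not depend on $\xi$, because $h$ is uniformly continuous. By complementary slackness, dual solutions $\pi,\pi'$ at the two points satisfy
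$$\bar W_J^T\pi=\bar q_J(\xi)=\bar W_J^T\pi'.$$
Hence $\pi^TTu_i=\pi'^TTu_i$ for all $i$, and (4.5) proves the claim.

A locally constant mapping on a subset of a Euclidean space has countably many values. Let $\Sigma_L$ collect these values over all $k$. If $L(x)=L$ and $y$ is in the relative interior of $S(x)$, then $(x,y)\in U_k$ for some $k$, and $g(x,\cdot)=\Pi_Lc(x)+\sigma_{x,y}$. Since $g$ has mean zero, it also equals $\sigma_{x,y}-\mathbb E[\sigma_{x,y}]$. This proves the last assertion. □

## 5. Convergence analysis

We begin with two lemmas. The first says that sampled responses approach $S(x)$, and the second identifies the part of $S(x)$ that they approach.

**Lemma 5.1.** *Suppose that Assumption A holds. Let $P'_k$ be probability measures on $\Xi$ converging weakly to $P$. If $x_k\to x$ in $X$, $\delta_k\to0$, $y_k\in S_{P'_k}(x_k,\delta_k)$ and $y_k\to y$, then*
$$y\in S(x),\qquad\liminf_kF_{P'_k}(x_k,y_k)\ge F(x,y).$$

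**Proof.** The extended-valued functions $Q$ and $\psi$ are jointly lower semicontinuous and bounded below. Apply the portmanteau theorem to the product of $P'_k$ and the point mass at $(x_k,y_k)$. This gives the stated inequality, and also $\liminf_k\varphi_{P'_k}(x_k,y_k)\ge\varphi(x,y)$.

Let $y'\in K(x)$. By Lemma 3.3(iii), there are $y'_k\in K(x_k)$ tending to $y'$. Since $Q$ is uniformly continuous on $\mathcal D$, we have $\varphi_{P'_k}(x_k,y'_k)\to\varphi(x,y')$. The optimality of $y_k$ now yields $\varphi(x,y)\le\varphi(x,y')$. □

Taking $P'_k=P$ shows that the infimum in (3.2) is attained. Put
$$\bar g_N(x):=\frac1N\sum_{\ell=1}^Ng(x,\xi^\ell).$$

**Lemma 5.2.** *Suppose that Assumption A holds. For $x\in X$ and $\varepsilon>0$ there is a nonrandom $\eta(x,\varepsilon)>0$ with the following property. Let $x'\in X$ satisfy $q(x',\cdot)=q(x,\cdot)$, and let $d_P(P_N,P)$, $\|x'-x\|$ and $\|\delta\|$ be at most $\eta(x,\varepsilon)$. Then the face*

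$$\Phi:=\arg\min_{y\in S(x)}\big(\bar g_N(x)+c(x')-c(x)+\delta\big)^Ty\tag{5.1}$$

*satisfies $\mathbb H(S_N(x',\delta),\Phi)\le\varepsilon$ and*

$$\Big|\min_{y\in S_N(x',\delta)}F_N(x',y)-\min_{y\in\Phi}F_N(x,y)\Big|\le\varepsilon.\tag{5.2}$$

**Proof.** Let $\varepsilon'>0$. By Lemma 5.1 and compactness, there is a nonrandom $\eta>0$ such that $S_{P'}(x',\delta)\subset S(x)+\varepsilon'\mathcal B$ whenever $d_P(P',P)$, $\|x'-x\|$ and $\|\delta\|$ are at most $\eta$.

Consider two linear programs under $P_N$. Both have the costs $c(x')+\delta$ and $q(x,\cdot)$ and nonnegative variables. Their constraints are, respectively,
$$Ty+Wz\ge h(x',\cdot),\quad Dy\ge e(x)-\varepsilon'\mathbf 1,$$
$$Ty+Wz\ge h(x,\cdot),\quad Dy\ge e(x).$$

In the first program, the added rows hold on all of $S_N(x',\delta)$. Its first-stage solution set is therefore $S_N(x',\delta)$.

In the second program, the feasible first-stage decisions are exactly the points of $S(x)$, because $S(x)\subset K(x)$. By Lemma 4.1(i), its objective on $S(x)$ differs by a constant from the linear function in (5.1). Its first-stage solution set is therefore $\Phi$.

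The two programs have the same matrices and the same costs. Theorem 4.1 gives
$$\mathbb H(S_N(x',\delta),\Phi)\le\Gamma'\Big(\varepsilon'+\max_{\xi\in\Xi}\|h(x',\xi)-h(x,\xi)\|\Big),$$
where $\Gamma'$ depends only on $T$ and $W$. We can make this bound arbitrarily small by choosing $\varepsilon'$ and then decreasing $\eta$. Lemma 3.3(ii) then gives (5.2). □

For each fixed $x$, we have w.p.1

$$d_P(P_N,P)\to0,\qquad\bar g_N(x)\to0,\qquad\max_{y\in S(x)}|F_N(x,y)-F(x,y)|\to0.\tag{5.3}$$

The last limit follows from the strong law on a countable dense subset of $S(x)$ and the equicontinuity in Lemma 3.3(ii).

### 5.1. Convergence in distribution

Let Assumptions A and B hold. Attach to the countably many functions $g(x,\cdot)$ jointly Gaussian centered vectors with the same covariances. Write $Z(x)$ for the vector attached to $g(x,\cdot)$, so that
$$\mathbb E[Z(x)Z(x')^T]=\mathbb E[g(x,\xi)g(x',\xi)^T].$$
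For $y\in S(x)$, put
$$\mathcal K(x,y):=\mathcal N_{S(x)}(y)+C\,\mathcal T_X(x).$$
By Lemma 4.1(ii), these cones are polyhedral and finite in number.

**Theorem 5.1.** *Suppose that Assumptions A and B hold. Let $\rho_N\in(0,\infty]$ satisfy $\rho_N\to\infty$ and $\rho_N/N\to\kappa\in[0,\infty]$. Then $V_\kappa$ in (1.4) is a bounded random variable, and $v_N$ converges to it in distribution.*

**Proof.** For $\lambda\in[0,\infty]$ and $\zeta\in\mathbb R^m$, define
$$\theta_\lambda(x,\zeta):=\min_{y\in S(x)}\{F(x,y)+\lambda\,\mathrm{dist}^2(-\zeta,\mathcal K(x,y))\}.$$
On the relative interior of a face $G$ of $S(x)$, the cone $\mathcal K(x,y)$ has a constant value $\mathcal K_G$. On the rest of $G$, it contains $\mathcal K_G$. Hence

$$\theta_\lambda(x,\zeta)=\min_G\Big\{\min_{y\in G}F(x,y)+\lambda\,\mathrm{dist}^2(-\zeta,\mathcal K_G)\Big\},\tag{5.4}$$

and the minimum is attained. The distance vanishes on the face that minimizes $\zeta^Ty$, so $|\theta_\lambda|\le\sup_{\mathcal D}|\psi|$.

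For a finite set $X'\subset X$, put
$$U_N(X'):=\min_{x\in X'}\theta_{\rho_N}(x,\bar g_N(x)),\qquad U(X'):=\min_{x\in X'}\theta_\kappa(x,Z(x)).$$

*Step 1: for each finite $X'$, we have $\limsup_N(v_N-U_N(X'))\le0$ w.p.1.*

Fix $x\in X'$, and let $y_N$ attain $\theta_{\rho_N}(x,\bar g_N(x))$. Let $k_N$ be the projection of $-\bar g_N(x)$ onto $\mathcal K(x,y_N)$, and put $\delta_N=-\bar g_N(x)-k_N$. Both vectors have norm at most $\|\bar g_N(x)\|$, so both tend to zero.

Since there are finitely many cones, Lemma 3.1 gives a decomposition
$$k_N=\nu_N+Ct_N,\qquad\nu_N\in\mathcal N_{S(x)}(y_N),\quad t_N\in\mathcal T_X(x),\quad\|t_N\|=O(\|k_N\|).$$
As $X$ is a polytope, $x+t_N\in X$ for large $N$. Moreover, $\bar g_N(x)+Ct_N+\delta_N=-\nu_N$. Thus $y_N$ lies in the face (5.1) for $x'=x+t_N$ and $\delta=\delta_N$. By (4.2), (5.2) and (5.3),
$$v_N\le F(x,y_N)+\rho_N\|\delta_N\|^2+o(1)=\theta_{\rho_N}(x,\bar g_N(x))+o(1).$$

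*Step 2: for each $\varepsilon>0$ there is a nonrandom finite set $X_\varepsilon$ such that, w.p.1, $v_N\ge U_N(X_\varepsilon)-2\varepsilon$ for large $N$.*

Cover $X$ by finitely many open balls with centers $x\in X_\varepsilon\subset X$ and radii $\eta(x,\varepsilon)$. Let $x$ be the center of a ball containing $x^N$. By (4.3) and (5.3), Lemma 5.2 applies to $(x',\delta)=(x^N,\delta^N)$ for large $N$. Together with (5.3), it gives a point $y\in\Phi$ with
$$F_N(x^N,y^N)\ge F(x,y)-2\varepsilon.$$
Since $x^N-x\in\mathcal T_X(x)$, the relation $y\in\Phi$ implies $-\bar g_N(x)-\delta^N\in\mathcal K(x,y)$. Hence $\|\delta^N\|\ge\mathrm{dist}(-\bar g_N(x),\mathcal K(x,y))$, and the claim follows.

*Step 3: for each finite $X'$, $U_N(X')$ converges in distribution to $U(X')$.*

Put $Z_N(x)=\sqrt N\,\bar g_N(x)$. By homogeneity,
$$\theta_{\rho_N}(x,\bar g_N(x))=\theta_{\rho_N/N}(x,Z_N(x)).$$
By the central limit theorem and Skorokhod's representation, we may assume that $Z_N(x)\to Z(x)$ almost surely for all $x\in X'$. If $\kappa<\infty$, each term of (5.4) converges.

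Let $\kappa=\infty$, and let $E$ be the range of the covariance matrix of $g(x,\xi)$. Since $g$ has mean zero, $Z_N(x)\in E$ almost surely. The case $E=\{0\}$ is trivial. Otherwise $Z(x)$ has a density on $E$, so $-Z(x)$ almost surely avoids the boundary of the convex set $\mathcal K_G\cap E$ in $E$.

If $-Z(x)$ is interior to this set in $E$, the penalty term for $G$ is eventually zero. If it is outside, the distance has a positive limit and the penalty term tends to infinity. So again each term of (5.4) converges to the required limit.

*Step 4: conclusion.*

By Lemma 4.2, the pair $(g(x,\cdot),\mathcal K(x,y))$ takes countably many values. For each value, choose a sequence that approaches the infimum of $F$ over the points $(x,y)$ with that value. This gives nonrandom increasing finite sets $X^k$ with $U(X^k)\downarrow V_\kappa$ for every outcome. In particular, $V_\kappa$ is measurable and bounded.

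For $t\in\mathbb R$ and $\varepsilon>0$, Steps 1–3 yield
$$\limsup_N\Pr(v_N\le t)\le\Pr(U(X_\varepsilon)\le t+2\varepsilon)\le\Pr(V_\kappa\le t+2\varepsilon),$$
$$\liminf_N\Pr(v_N\le t)\ge\Pr(U(X^k)<t-\varepsilon).$$
Letting $k\to\infty$ and $\varepsilon\downarrow0$ proves convergence at every continuity point of the distribution function of $V_\kappa$. □

In (1.4), the vector $Z(x)$ is the sampling error that breaks the follower's ties. The leader can offset it at no limiting cost in the directions $C\,\mathcal T_X(x)$, and pays the penalty for the rest. The error in the sampled feasible set does not appear, even when it is much larger than $N^{-1/2}$.

### 5.2. Convergence of global optimal solutions

**Theorem 5.2.** *Suppose that Assumption A holds, that $\rho_N\in(0,\infty]$ tends to infinity, and that one of the following conditions is satisfied:*

(i) *$\rho_N(\log\log N)/N\to0$;*

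(ii) *$g(x^*,\cdot)=0$ for some solution $(x^*,y^*)$ of (3.2), as happens when $S(x^*)$ is a singleton;*

(iii) *Assumption B holds, and $c^0$ lies outside a certain countable union of hyperplanes, which depends on neither $f$ nor $\{\rho_N\}$.*

*Then, w.p.1, $v_N\to v^*$ and every accumulation point of $\{(x^N,y^N)\}$ solves (3.2).*

**Proof.** The sequence $\{(x^N,y^N)\}$ is bounded. By (4.3) and Lemma 5.1, along any subsequence with limit $(x,y)$ we have $y\in S(x)$ and $\liminf v_N\ge F(x,y)\ge v^*$. It remains to prove that $\limsup_Nv_N\le v^*$ w.p.1.

In cases (i) and (ii), let $(x^*,y^*)$ solve (3.2), chosen as stated in case (ii). Apply Lemma 5.2 with $x'=x=x^*$ and $\delta=-\bar g_N(x^*)$. Then $\Phi=S(x^*)$, so
$$v_N\le F(x^*,y^*)+\rho_N\|\bar g_N(x^*)\|^2+o(1).$$
In case (i), the middle term tends to zero by the law of the iterated logarithm, since $g(x^*,\cdot)$ is bounded and has mean zero. In case (ii), it vanishes.

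For (iii), let $Y$ be a face of $X$, and let $Y_0$ be the linear space parallel to it. Take $L\in\mathcal L$ with $\Pi_LCY_0\ne L$, and take $\sigma\in\Sigma_L$. The set
$$\{c^0:\ \Pi_L(c^0+Cx)+\mathbb E[\sigma(\xi)]=0\text{ for some }x\in\mathrm{aff}\,Y\}$$
is a proper affine subspace of $\mathbb R^m$. There are countably many such sets. Let $c^0$ avoid all of them.

Given $x\in X$, let $Y$ be the face containing $x$ in its relative interior, and put $L=L(x)$. By Lemmas 4.1 and 4.2, $\Pi_Lc(x)+\mathbb E[\sigma]=0$ for some $\sigma\in\Sigma_L$. The choice of $c^0$ forces $\Pi_LCY_0=L$. Therefore
$$\mathcal K(x,y)\supset L^\perp+CY_0=\mathbb R^m\quad\text{for all }y\in S(x).$$
Step 1 of the preceding proof did not use the convergence of $\rho_N/N$. Applied at an optimal $x^*$, it gives $\limsup_Nv_N\le v^*$. □

### 5.3. Random constraint matrices

Theorem 5.2 provides one method that is consistent for every compactly supported distribution. We now show that the restriction on the matrices cannot be dropped, whatever method is used.

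Let $\mathcal A$ be a nonempty closed subset of the unit sphere of $\mathbb R^m$. A *problem of type $\mathcal A$* is obtained from (1.2) by adding to (1.1) the constraint

$$a(\xi)^Ty\ge b(x,\xi),\quad\text{a.e. }\xi,\tag{5.5}$$

where $a$ takes values in $\mathcal A$. We require $X$ to be compact, all data to be continuous with $\xi$ ranging over a compact set $\Xi_0$, and $(T,W)$ to satisfy the last condition of Assumption A. For each $x$, some $y$ must be feasible for all $\xi\in\Xi_0$.

The problem is called *estimable* if there are Borel functions $\hat v_N:\Xi_0^N\to\mathbb R$ such that, for every distribution $P$ on $\Xi_0$, $\hat v_N(\xi^1,\dots,\xi^N)$ converges in probability to the optimal value $v^*(P)$. These functions may use all the data except $P$.

**Theorem 5.3.** *All problems of type $\mathcal A$ are estimable if and only if $\mathcal A$ is finite.*

**Proof.** Suppose that $\mathcal A$ is finite, and let $M$ be a bound on $\|y\|$ implied by the constraints of (1.1). Replace (5.5) by the rows $a^Ty\ge b_a(x,\xi)$, $a\in\mathcal A$, where $b_a=b$ if $a(\xi)=a$ and $b_a=-M$ otherwise. Each $b_a$ is continuous, because $a(\cdot)$ is locally constant. The resulting equivalent problem satisfies Assumption A for every $P$. By Theorem 5.2, we may take $\hat v_N=v_N$ with $\rho_N=\sqrt N$.

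Suppose that $\mathcal A$ is infinite. Take distinct $a_k\in\mathcal A$ converging to a point $a$. For large $k$, we have $a_k^Ta>0$, and $a_k$ has a nonzero component in $a^\perp$. After passing to a subsequence, there is a unit vector $u\perp a$ such that the numbers
$$\tau_k:=a_k^Tu/a_k^Ta$$
lie in $(0,1/2)$ and decrease strictly to zero.

Let $X$ be a singleton. Use the deterministic rows to force $z=0$ and to confine $y$ to the rectangle
$$y=y^0+\alpha u+\beta a,\qquad0\le\alpha\le1,\quad|\beta|\le1,$$
where $y^0$ is chosen so that the rectangle lies in $\mathbb R^m_+$. Let $\Xi_0=\{a,a_1,a_2,\dots\}$, and let (5.5) be $\xi^T(y-y^0+u)\ge0$. The point $y^0$ is always feasible. For $\xi=a_k$, the constraint reads
$$\beta\ge-\tau_k(1+\alpha).$$
The follower minimizes $\beta$, and the leader minimizes $\alpha$.

Let $\mathcal P$ be the set of distributions on $\{a_1,a_2,\dots\}$, which is complete in the total variation metric. If $P\in\mathcal P$ has finitely many atoms, the follower's unique solution has $\alpha=1$, so $v^*(P)=1$. If it has infinitely many, the random constraints amount to $\beta\ge0$. Every $\alpha$ is then optimal for the follower, so $v^*(P)=0$. Both kinds of distributions are dense in $\mathcal P$, and hence $v^*$ is nowhere continuous.

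We finish with a classical argument on the existence of consistent estimators; cf. [23]. If the problem were estimable, we could truncate $\hat v_N$ to $[0,1]$. The continuous functions $P\mapsto\mathbb E_P[\hat v_N]$ would then converge pointwise to $v^*$. By Baire's theorem, $v^*$ would have a point of continuity, which is a contradiction. □

## 6. The examples revisited

Both examples in Section 2 satisfy Assumptions A and B with $C=1$.

In Example 2.1, $S(x)=\{6\}$ for all $x$. By Theorem 5.2(ii), $v_N\to-9$ w.p.1 for every sequence $\rho_N\to\infty$. The sampled problems thus recover the bilevel value, although they are samples of an SMPHEC whose value is $-3$. In the ordinary SAA, the largest observed demand carries a multiplier of order $N$, which has no integrable counterpart in (1.3).

In Example 2.2, $g(x,\cdot)=0$ for $x>1$, and $g(1,\xi)=1-2\cdot\mathbf 1_{\{\xi\ge2\}}$. Hence $Z:=Z(1)$ is standard normal. We have $\mathcal K(1,y)=\mathbb R_+$ for $1<y\le2$, and the best remaining point is $(x,y)=(3/2,1)$. Formula (1.4) gives
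$$V_\kappa=-2+\min\{\kappa(Z_+)^2,\ 1/2\}.$$
For the ordinary SAA, the limit equals $-2$ or $-3/2$, each with probability $1/2$. The limit is random for every $\kappa>0$, so $N$ is the critical order of the penalty parameter.

If $X$ is enlarged to $[1/2,3/2]$ in this example, the vendor chooses $y=3-x$ for $x<1$, and the optimum stays at $(1,2)$. Now $\mathcal K(1,2)=\mathbb R$, so $V_\kappa=-2$ for all $\kappa$. The company offsets the sampling error by a vanishing discount.

## 7. Conclusions

We have studied the sampled hybrid constraints of a two-stage linear follower without assuming relatively complete recourse. Under Assumption A, a penalty parameter tending to infinity at a rate $o(N/\log\log N)$ recovers the bilevel optimum, whether or not the SMPHEC represents it. Under Assumption B as well, (1.4) gives the limit distribution for every limit of $\rho_N/N$. With one random constraint normal taking infinitely many directions, a method consistent for all distributions need not exist.

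The results concern global solutions of the sampled problems. We have not treated stationary points, and we have not determined the limit distribution when the recourse costs depend on the leader's decision.
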